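# Relative Density of the Random $r$-Factor Proximity Catch Digraph in Every Dimension and Simultaneously over All $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative density of the $r$-factor proximity catch digraph is used to test for spatial segregation and association. Ceyhan, Priebe and Wierman found its normal limit, with explicit mean and variance, for uniform data in a triangle and one fixed value of $r$. We extend their theorem to $n$ uniform points in a simplex of any dimension $d\ge2$, with vertex regions based on the centroid. We give the mean and asymptotic variance for all $d$ and $r$. We approximate the standardized density, as a process in $r$, by a Gaussian process, on ranges of $r$ where a certain effective sample size is large; the constant in the error bound does not depend on $d$. Our main result is a Gumbel limit for the supremum of the standardized density over all $r\ge1$, valid uniformly in $d$. Its normalization is the same for all $d\le n$ and changes when $\log(d/n)$ reaches the order $\log n/\sqrt{\log\log n}$. The resulting test needs no choice of $r$. It detects empty corners of relative volume of order $(\log\log n)/n$, whereas for fixed $d$ and $r$ the original test has trivial power at volumes $o(n^{-1/2})$.

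## 1 Introduction

Digraphs built from the positions of one class of points relative to another have been used in classification and spatial statistics since the class cover catch digraphs of Priebe et al. (2001). Ceyhan and Priebe (2005) defined the $r$-factor, or proportional-edge, proximity catch digraph on the Delaunay cells of the second class. Ceyhan, Priebe and Wierman (2006), cited below as CPW, proposed its relative density $\rho_n(r)$ as a test statistic. Their Theorem 2 states that, for uniform data in a triangle and fixed $r$,
$$\sqrt n\,(\rho_n(r)-\mu(r))/\sqrt{\nu(r)}\xrightarrow{\mathcal L}\mathcal N(0,1),$$
and gives $\mu$ and $\nu$ explicitly.

Later work treats one-dimensional data (Ceyhan, 2012), the central similarity family and the finite sample variance in the plane (Ceyhan, 2010a), and the underlying undirected graphs (Ceyhan, 2010b). CPW note that asymptotic normality persists for $d>2$, but to our knowledge $\mu$ and $\nu$ have been found only for $d\le2$. The published tests also require $r$ to be chosen in advance, and the efficiency analysis in CPW recommends different values for different alternatives.

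In this article we remove both restrictions. For uniform data in a $d$-simplex, Theorem 1 gives $\mu$ and $\nu$ in every dimension, Theorem 2 approximates the standardized curve $r\mapsto\rho_n(r)$ by a Gaussian process, and Theorem 3 gives the limit law of its supremum over all $r\ge1$. In the last two results $d$ may depend on $n$ in any way.

For fixed $d$, weak convergence of the unstandardized curve follows from the theory of $U$-processes (Silverman, 1983; Nolan and Pollard, 1988). Chen and Kato (2020) give Gaussian approximations for suprema of non-degenerate $U$-processes. In our problem the variance tends to zero as $r\to\infty$, and for $d$ much larger than $n$ the degenerate part of the $U$-statistic determines the supremum. The models for Theorem 3 are the theorem of Darling and Erdős (1956) on partial sums and those of Jaeschke (1979) and Eicker (1979) on the empirical process. We follow their plan of reducing to stationary Gaussian processes on a logarithmic scale.

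Section 2 fixes notation and Section 3 states the null limit theorems. Section 4 analyzes the test, and Section 5 treats several Delaunay cells. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $d\ge2$, $n\ge2$ and $k=d+1$. The symbols $C$, $O(\cdot)$ and $\asymp$ involve absolute constants only. We write $x_+=\max(x,0)$, with $x_+^0=\mathbf I(x>0)$.

### 2.1 $r$-Factor Proximity Maps in a Simplex

Let $\mathfrak S\subset\mathbb R^d$ be a simplex, and let $x^{(0)},\dots,x^{(d)}$ be the barycentric coordinates of $x\in\mathfrak S$. Let $v(x)$ be the index of the largest coordinate, with ties broken arbitrarily. For $r\in[1,\infty)$ the proximity region of $x$ is
$$N^r(x)=\{z\in\mathfrak S:\ 1-z^{(v(x))}\le r\,(1-x^{(v(x))})\}.$$
For $d=2$ these are the vertex regions and proximity regions of CPW. Put
$$W_j(x)=(1-x^{(j)})^d,\qquad V(x)=k\min_jW_j(x),\qquad \lambda=r^d/k .$$
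Then
$$z\in N^r(x)\iff W_{v(x)}(z)\le\lambda V(x).\tag{1}$$
We use $r\ge1$ and $\lambda\ge1/k$ interchangeably as the parameter.

### 2.2 Null and Alternative Hypotheses

Under $H_0$, the points $X,X_1,X_2,\dots$ are independent and uniform on $\mathfrak S$. Their barycentric coordinates are then uniform on the standard simplex, so the shape of $\mathfrak S$ plays no role. We assume $H_0$ unless stated otherwise.

For $0<\gamma<1$, the segregation alternative $H^S_\gamma$ makes the points independent and uniform on $\{x:V(x)>\gamma\}$. This removes a corner of relative volume $\gamma/k$ at each vertex. For $d=2$ it is the alternative of CPW with $\gamma=4\epsilon^2$.

### 2.3 Relative Density

The digraph on $X_1,\dots,X_n$ has an arc from $X_i$ to $X_j$ when $X_j\in N^r(X_i)$. With $h(x,z)=\mathbf I(z\in N^r(x))+\mathbf I(x\in N^r(z))$, its relative density is
$$\rho_n(r)=\frac1{n(n-1)}\sum_{i<j}h(X_i,X_j).$$
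Let $a(x)=P(X\in N^r(x))$ and $b(x)=P(x\in N^r(X))$. The arc probability and asymptotic variance are
$$\mu=\mu_d(r)=\mathbf E\,a(X)=\mathbf E\,b(X),\qquad \nu=\nu_d(r)=\mathbf{Var}\,[a(X)+b(X)].$$
Set $\varphi=a+b-2\mu$ and $\chi(x,z)=h(x,z)-2\mu-\varphi(x)-\varphi(z)$. The orthogonal decomposition of Hoeffding (1948) reads
$$\rho_n(r)-\mu=\frac1n\sum_i\varphi(X_i)+\frac1{n(n-1)}\sum_{i<j}\chi(X_i,X_j),\tag{2}$$
where $\mathbf E\chi^2\le\mathbf{Var}\,h\le4\mu(1-\mu)$.

The coordinates of $X$ are negatively associated (Joag-Dev and Proschan, 1983). We use one consequence of this. If the $f_j$ are nonnegative, and all nondecreasing or all nonincreasing, then
$$\mathbf E\prod_jf_j(X^{(j)})\le\prod_j\mathbf Ef_j(X^{(j)}).\tag{3}$$

**Lemma 1:** Let $H$ be the distribution function of $V=V(X)$. Each $W_j(X)$ is uniform on $(0,1)$, the function $H$ is 1-Lipschitz, and $1-e^{-y}\le H(y)\le y$ for $y\ge0$. As $d\to\infty$, $H(y)\to1-e^{-y}$. Moreover,
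$$a(x)=\min\{1,\lambda V(x)\},\qquad b(x)=1-\frac1k\sum_{j=0}^dH\big(W_j(x)/\lambda\big).\tag{4}$$

**Proof:** For $t_j\ge0$, comparing volumes of similar simplices gives
$$P(X^{(j)}>t_j\text{ for all }j)=\Big(1-\sum_jt_j\Big)_+^d.\tag{5}$$
So $W_j$ is uniform. If $V\in(y,y']$, then some $W_j$ lies in $(y/k,y'/k]$, which gives the Lipschitz bound. By (3), $P(V>y)\le(1-y/k)_+^k\le e^{-y}$.

Inclusion–exclusion gives the classical law of the largest spacing (Fisher, 1929):
$$H(y)=\sum_{i=1}^k(-1)^{i-1}\binom ki(1-it)_+^d,\qquad t=1-(y/k)^{1/d},\quad 0\le y\le k.\tag{6}$$
For fixed $y>0$ we have $dt^2\to0$ as $d\to\infty$. The $i$th term is therefore, in absolute value, at most $y^i/i!$ and tends to $y^i/i!$. This proves the limit.

Finally, (4) follows from (1), because by symmetry $v(X)$ is uniform and independent of $V(X)$. ∎

## 3 Asymptotic Distribution Under the Null Hypothesis

### 3.1 The Mean and Variance in Every Dimension

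For $0\le p\le d$ and $1\le i\le k$, define
$$\beta_p=\binom{2d}{d+p}\Big/\binom{2d}d,\qquad c_i=\Big(1-r+\frac ri\Big)_+,\qquad \kappa_i=(-1)^{i-1}\binom ki\Big(\frac ir\Big)^d .$$
Define the piecewise polynomials
$$q(t)=\sum_{i=1}^k\kappa_i(c_i-t)_+^d,$$
$$Q(t,s)=\sum_{i=1}^k\kappa_i\Big[\sum_{p=0}^d(-1)^p\beta_p(c_i-t)_+^{d-p}(s-t)_+^{d+p}-(-1)^d\beta_d(c_i-t)_+^0(s-c_i)_+^{2d}\Big],$$
and let $Q'=\partial Q/\partial s$. Also put $\omega_p=\min\{\lambda^p,1/\lambda\}$.

**Theorem 1:** (a) For fixed $d\ge2$ and $r\in[1,\infty)$,
$$\sqrt n\,(\rho_n(r)-\mu_d(r))/\sqrt{\nu_d(r)}\xrightarrow{\mathcal L}\mathcal N(0,1),$$
where
$$\mu_d(r)=1-\sum_{i=1}^k\sum_{p=1}^d(-1)^{p-1}\beta_p\kappa_ic_i^{\,d+p}\tag{7}$$
and
$$\begin{aligned}\nu_d(r)={}&4\mu(1-\mu)+\frac dk\int_0^1q(t)\big[(1-t)^{d-1}q(t)+Q'(0,1-t)-2k(1-t)^{2d-1}\big]dt\\&-2dr^d\sum_{l=0}^d(-1)^l\binom dl\int_{1-1/r}^1(1-t)^{d-1}\big[Q(0,1-lt)-Q(t,1-lt)\big]dt.\end{aligned}\tag{8}$$
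For $r\ge2$ these reduce to $\mu_d(r)=1-k/(2r^d)$ and
$$\nu_d(r)=\frac k{3r^d}\Big(1-\frac1{r^d}\Big)^2+\frac{kd^2}{r^{2d}}\sum_{p=1}^d\frac{(-1)^{p-1}\beta_p}{2d+p}\Big(1-\frac2{r^p}\Big).\tag{9}$$

(b) Uniformly in $d\ge2$ and $r\ge1$, we have $\mu(1-\mu)\asymp\omega_1$ and $\nu\asymp\omega_2$.

(c) If $d\to\infty$ and $r^d/k\to\lambda\in(0,\infty)$, then
$$\mu\to\lambda(1-e^{-1/\lambda}),\qquad \nu\to\lambda^2(1-e^{-2/\lambda})-2\lambda e^{-1/\lambda}.$$

The proof is in Appendix 1.

Formula (8) is a finite sum. Each integrand is a linear combination of products of at most three factors $(A_j-B_jt)_+^{p_j}$ with $B_j\ge0$. If $s_0$ is the length of the part of $[\tau,1]$ on which all the $A_j-B_jt$ are positive, the binomial theorem gives
$$\int_\tau^1\prod_{j=1}^3(A_j-B_jt)_+^{p_j}dt=\sum_{i_1,i_2,i_3}\frac{s_0^{\,i_1+i_2+i_3+1}}{i_1+i_2+i_3+1}\prod_{j=1}^3\binom{p_j}{i_j}(A_j-B_j\tau)^{p_j-i_j}(-B_j)^{i_j}.$$

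For $d=2$, formula (7) returns the three pieces of the mean in CPW, and (9) returns their $(15r^4-11r^2-48r+25)/(15r^6)$. In a tetrahedron, with $f(c)=c^4(15-6c+c^2)$,
$$\mu_3(r)=1-\frac2{r^3}+\frac{12f(c_2)-27f(c_3)+16f(c_4)}{5r^3}\qquad(r\ge1),$$
$$\nu_3(r)=\frac4{3r^3}+\frac{17}{420r^6}-\frac{54}{7r^7}+\frac{27}{10r^8}+\frac{14}{15r^9}\qquad(r\ge2).$$

### 3.2 Gaussian Approximation of the Whole Curve

When $d$ is large, the second term in (2) can matter. We therefore standardize by
$$Z_n(r)=\frac{\rho_n(r)-\mu_d(r)}{\sigma_n(r)},\qquad \sigma_n^2(r)=\frac{\nu_d(r)}n+\frac{\mu_d(r)(1-\mu_d(r))}{n^2}.$$
By Theorem 1(b), the statistic $R_n(r)=\sqrt n(\rho_n(r)-\mu)/\sqrt\nu$ of CPW satisfies
$$R_n(r)=Z_n(r)\,(1+O(d/n))\quad\text{uniformly in }r.\tag{10}$$
The role of the sample size at a given $r$ is played by
$$m(r)=\min\{n^2\lambda,\ n,\ n/\lambda\}.$$

**Theorem 2:** Let $d,n\ge2$ and $1\le r_1\le r_2<\infty$, and suppose $m_0=\min\{m(r_1),m(r_2)\}\ge1$. The sample can be defined on one probability space with a continuous centered Gaussian process $\Xi$, having the same covariance as $Z_n$, so that
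$$\mathbf E\sup_{r_1\le r\le r_2}|Z_n(r)-\Xi(r)|\le C\,\big(1+d\log(r_2/r_1)\big)\,m_0^{-1/42}.$$

The proof is in Appendix 2. The factor in parentheses is at most $1+3\log n$, since $m_0\ge1$ forces $n^{-2}\le\lambda\le n$. So the bound can be taken free of the dimension.

### 3.3 The Supremum over All $r$

Let $T_n=\sup_{r\ge1}Z_n(r)$, and define
$$\ell_{n,d}=\Big(\log\min\Big\{\frac{d+1}n,\ n\Big\}\Big)_+,\qquad \Lambda_{n,d}(u)=\Big(\frac{\sqrt3}{4\pi}\log n+\frac{u\,\ell_{n,d}}{2\sqrt{2\pi}}\Big)e^{-u^2/2}.$$

**Theorem 3:** As $n\to\infty$,
$$\sup_{d\ge2}\ \sup_{u\ge0}\ \big|P(T_n\le u)-e^{-\Lambda_{n,d}(u)}\big|\longrightarrow0 .$$
The same holds for $\sup_{r\ge1}(-Z_n(r))$. It holds for $\sup_{r\ge1}|Z_n(r)|$ with $2\Lambda_{n,d}$ in place of $\Lambda_{n,d}$.

The proof is in Appendix 3.

To put this in Gumbel form, let $A_n=\sqrt{2\log\log n}$. Substituting in $\Lambda_{n,d}$ shows that, for every sequence $d=d_n\ge2$,
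$$P\left(A_n(T_n-A_n)-\log\Big(\frac{\sqrt3}{4\pi}+\frac{\ell_{n,d}\sqrt{\log\log n}}{2\sqrt\pi\,\log n}\Big)\le x\right)\longrightarrow e^{-e^{-x}}.$$
For $d\le n$ the subtracted constant tends to $\log(\sqrt3/(4\pi))$. By (10), this conclusion also holds for $\sup_rR_n(r)$ when $d=o(n/\log\log n)$, and in particular in the planar setting of CPW. For $d\ge n^2$ the constant is instead $\frac12\log\log\log n-\frac12\log4\pi+o(1)$, as in the Darling–Erdős theorem.

The two terms of $\Lambda_{n,d}$ have different origins. The first comes from nearly complete digraphs, where $Z_n$ behaves like a standardized integrated Brownian motion. The second comes from digraphs with mean degree below one, which occur only for $d$ of order $n$ or more. There $Z_n$ behaves like an Ornstein–Uhlenbeck process.

## 4 The Test and Analysis

Fix $\alpha\in(0,1)$. For large $n$, let $u_\alpha\ge1$ solve $e^{-\Lambda_{n,d}(u)}=1-\alpha$. We reject in favor of segregation when $T_n>u_\alpha$, and in favor of association when $\inf_rZ_n(r)<-u_\alpha$. By Theorem 3, each test has asymptotic level $\alpha$, uniformly in $d$. Also $u_\alpha\sim\sqrt{2\log\log n}$, uniformly in $d$.

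**Theorem 4:** Consider the alternatives $H^S_{\gamma_n}$ with $\gamma_n\to0$.

(a) If $\liminf n\gamma_n/\log\log n>8/3$, then for any sequence $d_n\ge2$ the test based on $T_n$ has power one for all large $n$.

(b) If $d$ and $r$ are fixed and $\gamma_n=o(n^{-1/2})$, the power of the level $\alpha$ test based on $R_n(r)$ tends to $\alpha$.

(c) If $n\gamma_n\to0$, the power and the size of any test differ by $o(1)$.

**Proof:** (a) At $\lambda=1/\gamma_n$ the digraph is complete, by (1). By (13) in Appendix 1, $1-\mu\sim\gamma_n/2$ and $\sigma_n^2\sim\gamma_n/(3n)$, uniformly in $d$. Hence
$$T_n\ge(1-\mu)/\sigma_n\sim\sqrt{3n\gamma_n/4},$$
which eventually exceeds $u_\alpha$.

(b), (c) Take a null sample and redraw, from the alternative, each point with $V\le\gamma_n$. This produces a sample from $H^S_{\gamma_n}$, and the expected number of redrawn points is at most $n\gamma_n$. This proves (c). Each redrawn point changes $\rho_n(r)$ by at most $2/n$, so $R_n(r)$ changes by $o_P(1)$ in case (b). ∎

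Thus the supremum test reaches the best possible order $1/n$ for these alternatives, up to a factor $\log\log n$.

## 5 Multiple Simplex Case

Let a fixed finite set in general position in $\mathbb R^d$ have $J$ Delaunay cells, with relative volumes $w_1,\dots,w_J$. Let the $X_i$ be uniform on its convex hull, and draw arcs within each cell as in Section 2. Write $\rho_n(r,J)$ for the relative density of the whole digraph. Write $T^{[j]}$ for the statistic of Section 3.3 computed from the $n_j$ points in cell $j$.

**Corollary 1:** For fixed $d$, $r$ and cells, $\sqrt n\,\big(\rho_n(r,J)-\mu_d(r)\sum_jw_j^2\big)$ converges to a centered normal law with variance
$$\nu_d(r)\sum_jw_j^3+4\mu_d(r)^2\Big[\sum_jw_j^3-\Big(\sum_jw_j^2\Big)^2\Big]>0.$$
Moreover, $\sup_{u\ge0}\big|P(\max_jT^{[j]}\le u)-e^{-J\Lambda_{n,d}(u)}\big|\to0$.

**Proof:** For $x$ in cell $j$, the expectation of $h(x,X)$ is $w_j(a+b)(x)$. Its mean and variance give the first claim, as in Corollary 1 of CPW. Positivity follows from $\nu_d(r)>0$ and Jensen's inequality.

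Given the counts $n_j$, the $T^{[j]}$ are independent. Since $\log n_j/\log n\to1$ in probability, Theorem 3 gives the second claim. ∎

## 6 Discussion and Conclusions

The planar calculation in CPW classifies the possible shapes of the set $\{x:z\in N^r(x)\}$. Formula (4) avoids this by writing the volume of that set as a sum of functions of single coordinates. This gives the moments in every dimension. Together with negative association, it also makes all our constants independent of $d$.

The results concern the uniform null hypothesis and centroid-based vertex regions. The exponent $1/42$ and the constant $8/3$ are not claimed to be optimal. Convergence in theorems of Darling–Erdős type is typically slow, and we prove no rate in Theorem 3. The null law of $T_n$ depends only on $(n,d)$, so for moderate $n$ critical values can be simulated in the standard simplex.

## Appendix 1: Derivation of $\mu_d(r)$ and $\nu_d(r)$

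**Formulas (7) and (8).** By (6), $H((1-t)^d/\lambda)=q(t)$ for $0\le t\le1$. So by (4),
$$\bar b:=1-b=\frac1k\sum_jq(x^{(j)}).$$

For $y\ge0$ we have
$$(c-y)_+^d=\sum_{p=0}^d\binom dpc^{d-p}(-y)^p-(-1)^d(y-c)_+^d .$$
Multiply by $d(s-y)_+^{d-1}$ and integrate, using the beta integral and $\binom dp/\binom{d+p}p=\beta_p$. For $c>0$ this gives
$$d\int_0^\infty(c-y)_+^d(s-y)_+^{d-1}dy=\sum_{p=0}^d(-1)^p\beta_pc^{d-p}s_+^{d+p}-(-1)^d\beta_d(s-c)_+^{2d}.$$
For $c\le0$ the integral is zero. Shifting $y$ by $t$, we obtain
$$Q(t,s)=d\int_t^\infty q(y)(s-y)_+^{d-1}dy.\tag{11}$$

The density of $X^{(0)}$ is $d(1-y)^{d-1}$, so $1-\mu=\mathbf Eq(X^{(0)})=Q(0,1)$. Expanding $(1-c_i)^{2d}$ in $Q(0,1)$ gives (7).

Next,
$$\nu=\mathbf E(a-\bar b)^2-(2\mu-1)^2.$$
We compute the three terms of the square. First,
$$\mathbf Ea^2=\int_0^12w\,(1-H(w/\lambda))\,dw=1-2d\int_0^1q(t)(1-t)^{2d-1}dt.$$

Second, $(X^{(0)},X^{(1)})$ has density $d(d-1)(1-y-t)_+^{d-2}$. By symmetry and (11),
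$$\mathbf E\bar b^2=\frac dk\int_0^1q(t)^2(1-t)^{d-1}dt+\frac dk\int_0^1q(t)\,Q'(0,1-t)\,dt.$$

Third, let $M=\max_jX^{(j)}$. Then
$$a(X)=dr^d\int_{1-1/r}^1(1-t)^{d-1}\,\mathbf I(M\le t)\,dt,$$
and $\mathbf Ea\bar b=\mathbf E[a(X)q(X^{(0)})]$ by symmetry. On the event that $l$ specified other coordinates exceed $t$, the coordinate $X^{(0)}$ has sub-density $d(1-lt-y)_+^{d-1}$, by (5). Inclusion–exclusion and (11) give
$$\mathbf E[q(X^{(0)})\mathbf I(M\le t)]=\sum_{l=0}^d(-1)^l\binom dl\big[Q(0,1-lt)-Q(t,1-lt)\big].$$
These three identities yield (8).

**Formula (9).** Let $r\ge2$ and $U_j=1-X^{(j)}$. Then $c_i=0$ for $i\ge2$, and at most one $U_j$ is below $1/r$. Hence
$$\bar a:=1-a=\sum_j(1-r^dU_j^d)_+,\qquad \bar b=r^{-d}\sum_jU_j^d .$$
Given $U_0=u$, the ratio $X^{(1)}/u$ has the Beta$(1,d-1)$ law. Therefore
$$\mathbf E[U_1^d\mid U_0=u]=\sum_{p=0}^d(-1)^p\beta_p(1+p/d)u^p.$$
Put $P_d(x)=d\sum_{p=1}^d(-1)^{p-1}\beta_px^p/(2d+p)$. Integrating against the density $du^{d-1}$ of $U_0$, and using $\sum_{p=0}^d(-1)^p\beta_p=1/2$, we get
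$$\mathbf E\bar a=\mathbf E\bar b=\frac k{2r^d},\qquad \mathbf E\bar a^2=\frac k{3r^d},$$
$$\mathbf E\bar b^2=\frac k{r^{2d}}\Big(\frac13+dP_d(1)\Big),\qquad \mathbf E\bar a\bar b=\frac k{r^{2d}}\Big(\frac1{6r^d}+\frac d2-dP_d(1/r)\Big).$$
Then $\nu=\mathbf{Var}(\bar a+\bar b)$ is (9).

**Parts (b) and (c).** We have $1-\mu=\int_0^1H(w/\lambda)\,dw$. The bounds in Lemma 1 give $\mu\asymp\min(1,\lambda)$ and $1-\mu\asymp\min(1,1/\lambda)$. Hence $\mu(1-\mu)\asymp\omega_1$.

For the variance of $a$, first note that
$$\mathbf{Var}\,a\le\min\{\lambda^2\mathbf EV^2,\ P(V<1/\lambda)\}\le2\omega_2.$$
Let $y_0=\min(1,1/\lambda)$. Then $a\le\lambda y_0/4$ with probability at least $y_0/8$, and $a\ge\lambda y_0/2$ with probability at least $1/2$. So $\mathbf{Var}\,a\ge\omega_2/256$.

By (3), the summands of $b$ in (4) have nonpositive covariances. Thus
$$\mathbf{Var}\,b\le\frac1k\min\Big\{\int_0^1e^{-2w/\lambda}dw,\ \int_0^1\frac{w^2}{\lambda^2}\,dw\Big\}\le\frac{\omega_2}{2r^d}.\tag{12}$$
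Hence $\nu\le C\omega_2$.

Suppose that $\nu/\omega_2\to0$ along some sequence of pairs $(d,r)$. Passing to a subsequence, one of three cases occurs.

1. *$r^d\to\infty$.* Then $\mathbf{Var}\,b=o(\omega_2)$ by (12), which contradicts $\mathbf{Var}\,a\ge\omega_2/256$.

2. *$r^d$ is bounded and $d\to\infty$.* Then $\lambda\to0$. Lemma 1 gives $\mathbf{Var}\,a/\lambda^2=\mathbf{Var}\min(1/\lambda,V)\to1$. By (12), $\liminf\sqrt{\nu/\omega_2}\ge1-2^{-1/2}$, a contradiction.

3. *$d$ is constant and $r$ converges.* By continuity $\nu=0$ at the limiting $r$, so the continuous function $a+b$ is constant on $\mathfrak S$. Let $x_u$ have coordinates $(1-u,u/d,\dots,u/d)$. For small $u>0$, (4) and $H(y)\le y$ give
$$(a+b)(x_u)\ge(a+b)(x_0)+(r^d-r^{-d})u^d.$$
This excludes $r>1$. For $r=1$, the function $a+b$ equals $1/k\le1/3$ at a vertex, and is at least $(d/k)^d>1/e$ at the centroid. This is again a contradiction.

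This proves (b). In particular $\nu>0$, and the normal limit in (a) follows from (2).

In (c), $\mathbf{Var}\,b\to0$ by (12). Also $a(X)$ converges in law to $\min(1,\lambda E)$, where $E$ is standard exponential. The stated limits are the mean and variance of this variable. ∎

**Large $\lambda$.** We record some estimates for $\lambda\ge1$. Since $y(1-y/2)\le H(y)\le y$, every nonincreasing $f\ge0$ that vanishes beyond $1/\lambda$ satisfies
$$\mathbf Ef(V)=(1+O(1/\lambda))\int_0^\infty f(y)\,dy.$$
Since also $0\le1-b\le1/\lambda$, we have
$$\varphi=-(1-\lambda V)_++O(1/\lambda),\qquad 1-\mu=\frac{1+O(1/\lambda)}{2\lambda},\qquad \nu=\frac{1+O(1/\lambda)}{3\lambda},\tag{13}$$
where the first estimate holds pointwise.

## Appendix 2: Proof of Theorem 2

From now on we index $h,\mu,\sigma,m$ and $Z=Z_n$ by $t=\log\lambda\in[-\log k,\infty)$. A *window* is an interval $[t_0,t_0+1]$. Using Theorem 1(b), and checking $\lambda\le1$ and $\lambda>1$ separately, we find
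$$\sigma^2\asymp\frac{\omega_2}n+\frac{\omega_1}{n^2}\asymp\frac{\omega_1^2}m,\qquad \frac{\omega_3}{n^2}+\frac{\omega_1}{n^4}\asymp\frac{\omega_1^3}{m^2}\asymp\frac{\sigma^3}{\sqrt m}.\tag{14}$$
Within a window, $\omega_p$, $m$ and $\sigma$ vary by bounded factors.

The first lemma is a version of the decomposition method of Barbour, Karoński and Ruciński (1989). In it, $|\cdot|$ is the $\ell^1$ norm.

**Lemma 2:** Let $\xi$ be a bounded symmetric kernel with values in $\mathbb R^G$ and mean zero. Put
$$S=\sum_{i<j}\xi(X_i,X_j),\qquad D=\sum_{j=2}^n|\xi(X_1,X_j)|.$$
Let $\Gamma\sim\mathcal N(0,\Sigma)$. Let $f\in C^3(\mathbb R^G)$ have second and third partial derivatives bounded by $M_2\le\infty$ and $M_3<\infty$. Then, with the convention $\infty\cdot0=0$,
$$|\mathbf Ef(S)-\mathbf Ef(\Gamma)|\le M_2\sum_{i,j}|\Sigma_{ij}-\mathbf ES_iS_j|+CM_3\,n\,\mathbf ED^3 .$$
In particular, for $G=1$, $\ \mathbf E|S|^3\le C[(\mathbf ES^2)^{3/2}+n\,\mathbf ED^3]$.

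**Proof:** Take $\Gamma$ independent of the sample. For $0<\tau<1$, put
$$F(x)=\tau^{-1/2}\nabla f(\sqrt\tau x+\sqrt{1-\tau}\,\Gamma).$$
Gaussian integration by parts gives
$$\frac d{d\tau}\mathbf Ef(\sqrt\tau S+\sqrt{1-\tau}\,\Gamma)=\frac12\mathbf E\Big[S\cdot F(S)-\sum_{i,j}\Sigma_{ij}\partial_jF_i(S)\Big].$$
The first and second partial derivatives of $F$ are bounded by $M_2$ and $M_3$. So it suffices to show, conditionally on $\Gamma$, that
$$\Big|\mathbf E\,S\cdot F(S)-\sum_{i,j}\mathbf E(S_iS_j)\,\mathbf E\,\partial_jF_i(S)\Big|\le CM_3\,n\,\mathbf ED^3.\tag{15}$$

For a pair $e=\{i,j\}$, write $\xi_e=\xi(X_i,X_j)$ and $\psi_e=|\xi_e|+\mathbf E|\xi_e|$. Let $S_e$ be the sum of $\xi$ over the pairs meeting $e$, and let $S_{ee'}$ be the sum over the pairs meeting $e\cup e'$. Then $\xi_e$ is independent of $S-S_e$, and $(\xi_e,\xi_{e'})$ is independent of $S-S_{ee'}$.

Expand $F(S)$ about $S-S_e$. The zeroth-order term contributes nothing, so
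$$\mathbf E\,\xi_e\cdot F(S)=\sum_{e'\cap e\ne\emptyset}\mathbf E\,\xi_e^\top F'(S-S_e)\,\xi_{e'}+O\big(M_3\,\mathbf E|\xi_e||S_e|^2\big).$$
In each term, replace $F'(S-S_e)$ by $F'(S-S_{ee'})$, factor the expectation, and then replace $\mathbf EF'(S-S_{ee'})$ by $\mathbf EF'(S)$. Summed over $e$, the main terms give the double sum in (15).

The errors total at most $CM_3\,\mathbf E\sum\psi_e\psi_{e'}\psi_{e''}$, where the sum is over triples in which one pair meets both of the others. With $\Psi_i=\sum_{j\ne i}\psi_{\{i,j\}}$, that sum is at most
$$3\sum_{i<j}\psi_{\{i,j\}}(\Psi_i+\Psi_j)^2\le6\sum_i\Psi_i^3 .$$
Since $\mathbf E\Psi_1^3\le8\,\mathbf ED^3$, (15) follows.

For the last claim, take $\Sigma=\mathbf ES^2$ and $f(x)=(x^2+\epsilon)^{3/2}$, which has $|f'''|\le9$. Then let $\epsilon\downarrow0$. ∎

**Lemma 3:** Let $g=h_{t+\delta}-h_t$ with $0<\delta\le1$. Alternatively, let $\delta=1$, with $g=h_t$ if $\lambda\le1$ and $g=2-h_t$ if $\lambda>1$. Put $g_1(x)=\mathbf Eg(x,X)$. Let $S_g$ and $D_g$ be the variables of Lemma 2 for the kernel $\xi=(g-\mathbf Eg)/(n(n-1))$. Then
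$$\mathbf Eg_1^p\le C\delta\omega_p\quad(p=1,2,3),\tag{16}$$
$$\mathbf ES_g^2\le C\delta\sigma^2,\qquad n\,\mathbf ED_g^3\le C\delta\sigma^3m^{-1/2},\qquad \mathbf E|S_g|^3\le C\sigma^3(\delta^{3/2}+\delta m^{-1/2}).\tag{17}$$

**Proof:** In all cases $g$ takes values in $\{0,1,2\}$. Write $g_1=g_a+g_b$, where the two nonnegative parts come from $a$ and from $b$. They have equal means.

If $\lambda>1$, then (4) gives $g_a\le\delta\,\mathbf I(V<1/\lambda)$ and $g_b\le\delta/\lambda$. This proves (16) in that case.

If $\lambda\le1$, then $g_a\le2\delta\lambda V$. This settles the case $p=1$, and the contribution of $g_a$ for $p=2,3$. Also $g_b=k^{-1}\sum_j\phi(W_j)$ for a function $\phi\ge0$. For an increment, Lemma 1 gives
$$\phi(w)\le\min\{\delta w/\lambda,\ e^{-w/(e\lambda)}\}\le C\sqrt\delta\,e^{-w/(6\lambda)},$$
on taking the geometric mean. For $g=h_t$ we have $\phi(w)\le e^{-w/\lambda}$, so the same final bound holds. By (3) and $k\lambda\ge1$,
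$$\mathbf E\Big(\sum_je^{-W_j/(6\lambda)}\Big)^3\le C\big(k\lambda+(k\lambda)^2+(k\lambda)^3\big)\le C(k\lambda)^3 .$$
Hence $\|g_b\|_3\le C\sqrt\delta\,\lambda$, and (16) follows.

By the decomposition (2) for the kernel $g$,
$$\mathbf ES_g^2\le C(\mathbf Eg_1^2/n+\mathbf Eg/n^2).$$
Given $X_1$, the variables $g(X_1,X_j)$ are independent, lie in $[0,2]$ and have mean $g_1(X_1)$. Their sum therefore has conditional third moment at most $C(n^3g_1^3+ng_1)$. Thus
$$n\,\mathbf ED_g^3\le C(\mathbf Eg_1^3/n^2+\mathbf Eg/n^4).$$
Now (14), (16) and Lemma 2 give (17). ∎

The next lemma uses chaining, with monotonicity at the finest scale, as is done for the empirical process in Billingsley (1968).

**Lemma 4:** Suppose $m(t_0)\ge1$. On the window $[t_0,t_0+1]$,
$$\mathbf E(Z(t)-Z(t'))^2\le C|t-t'|,\qquad \mathbf E\sup|Z|^3\le C.$$
Divide the window into cells of length $\delta=2^{-j}$, where $1/m(t_0)\le\delta\le1$. Then the largest oscillation of $Z$ on a cell has $L^3$ norm at most $C\delta^{1/6}$.

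**Proof:** Let $t$ and $t+\delta$ lie in the window, for any $\delta\in(0,1]$, and put $g=h_{t+\delta}-h_t$. By (17), $\|Z(t)\|_3\le C$.

The number $\sigma(t)$ is the norm in $L^2\oplus L^2$ of the pair
$$\big(n^{-1/2}\varphi,\ n^{-1}(\mathbf I(X_2\in N^r(X_1))-\mu)\big).$$
The triangle inequality and (16) therefore give $|\sigma(s)-\sigma(t)|\le C\sqrt\delta\,\sigma(t)$ for $t\le s\le t+\delta$. Hence
$$|Z(t+\delta)-Z(t)|\le C\big(|S_g|/\sigma+\sqrt\delta\,|Z(t)|\big).\tag{18}$$
With (17), this proves the $L^2$ bound.

Both $\rho_n$ and $\mu$ are nondecreasing in $t$. Also $\mu(t+\delta)-\mu(t)\le C\delta\omega_1\le C\delta\sigma\sqrt m$. Therefore
$$\sup_{t\le s\le t+\delta}|Z(s)-Z(t)|\le C\big(|S_g|/\sigma+\delta\sqrt m+\sqrt\delta\,|Z(t)|\big).\tag{19}$$

Let $j_*$ be the largest integer with $2^{j_*}\le m(t_0)$. For $0\le i\le j_*$, (17) and (18) show that the increment of $Z$ across a cell of length $2^{-i}$ has third absolute moment at most $C2^{-3i/2}$. For $i=j_*$, (19) gives the same bound for the oscillation on the cell.

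There are $2^i$ cells at level $i$, so the maximum over them has $L^3$ norm at most $C2^{-i/6}$. Summing over $j\le i\le j_*$ proves the oscillation bound. The case $j=0$ gives the bound on $\sup|Z|$. ∎

We prove Theorem 2 in a form that allows an error in the covariance.

**Lemma 5:** Let $\mathcal I$ be a union of at most two disjoint compact intervals on which $m\ge m_0\ge1$. Let $\Xi$ be a continuous centered Gaussian process on $\mathcal I$. Suppose that $\mathbf E(\Xi(t)-\Xi(t'))^2\le C|t-t'|$ within each interval, and that the covariances of $\Xi$ and $Z$ differ by at most $\Delta\le1$. Put $\theta=\max\{m_0^{-1/6},\Delta^{1/2}\}$. Then there is a coupling with
$$\mathbf E\sup_{\mathcal I}|Z-\Xi|\le C(1+|\mathcal I|)\,\theta^{1/7}.$$

**Proof:** Let $\delta$ be the least power of two with $\delta\ge\theta^{6/7}$, so that $1/m_0\le\delta\le1$. Place a grid of mesh $\delta$ in each interval, starting from its left endpoint. There are $G\le C(1+|\mathcal I|)/\delta$ grid points.

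Replace $Z(t)$ by its value at the preceding grid point. By Lemma 4, the expected supremum of the error is at most $C(1+|\mathcal I|)\delta^{1/6}$. The same chaining, continued through all levels, gives the same bound for $\Xi$.

Let $S$ and $\Gamma$ be the vectors of grid values of $Z$ and $\Xi$. Then $S$ has the form in Lemma 2. By (17) and Minkowski's inequality,
$$n\,\mathbf ED^3\le CG^3m_0^{-1/2}\le CG^3\theta^3 .$$

Let $f$ be 1-Lipschitz for the maximum norm on $\mathbb R^G$. Convolve it with a product of smooth densities supported on $[-\epsilon,\epsilon]$, each a rescaling of one fixed density. This changes $f$ by at most $\epsilon$, and gives $M_2\le C/\epsilon$ and $M_3\le C/\epsilon^2$. Lemma 2 with $\epsilon=G\theta$ yields
$$|\mathbf Ef(S)-\mathbf Ef(\Gamma)|\le C\big(\epsilon+G^2\theta^2/\epsilon+G^3\theta^3/\epsilon^2\big)\le CG\theta .$$

By Kantorovich–Rubinstein duality, $S$ and $\Gamma$ can be coupled with $\mathbf E\|S-\Gamma\|_\infty\le CG\theta$. Generate the sample and the process $\Xi$ from their conditional laws given $S$ and $\Gamma$. Since $G\theta$ and $(1+|\mathcal I|)\delta^{1/6}$ are both at most $C(1+|\mathcal I|)\theta^{1/7}$, the lemma follows. ∎

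**Proof of Theorem 2:** The function $m$ is unimodal, so $m\ge m_0$ on $[r_1,r_2]$. By Lemma 4 and Kolmogorov's criterion, the Gaussian process with the covariance of $Z$ has a continuous version satisfying the increment condition of Lemma 5. Apply that lemma with $\Delta=0$ and $|\mathcal I|=d\log(r_2/r_1)$. ∎

## Appendix 3: Proof of Theorem 3

We use the following classical result (Pickands, 1969; Leadbetter, Lindgren and Rootzén, 1983, Chapter 12; for the two-sided statement, Bickel and Rosenblatt, 1973, Theorem A1).

> Let $\Xi$ be a continuous centered stationary Gaussian process. Suppose its covariance is below 1 away from the origin, decays exponentially, and equals $1-c|t|^\alpha+o(|t|^\alpha)$ near 0, where $c>0$ and $\alpha\in\{1,2\}$. Put $\mathcal H_1=1$ and $\mathcal H_2=\pi^{-1/2}$. Suppose that $u\to\infty$ and
> $$T\,c^{1/\alpha}\mathcal H_\alpha\,u^{2/\alpha-1}(2\pi)^{-1/2}e^{-u^2/2}\to\tau\in[0,\infty).$$
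> Then $P(\max_{[0,T]}\Xi\le u)\to e^{-\tau}$ and $P(\max_{[0,T]}|\Xi|\le u)\to e^{-2\tau}$.

The case $\tau=0$ follows from the others by monotonicity in $T$.

**Step 1: reduction.** Fix arbitrary sequences $d=d_n$ and $u=u_n$, and put $L=\log n$. The function $\Lambda_{n,d}$ decreases continuously to zero on $[1,\infty)$, and tends to infinity uniformly on $[0,1]$. By monotonicity in $u$ and passing to subsequences, we may therefore assume that
$$\frac{\sqrt3}{4\pi}Le^{-u^2/2}\to\tau_1,\qquad \frac{u\,\ell_{n,d}}{2\sqrt{2\pi}}e^{-u^2/2}\to\tau_2,\qquad 0<\tau_1+\tau_2<\infty .$$
Since $0\le\ell_{n,d}\le L$, it follows that $u\sim\sqrt{2\log L}$ and $e^{-u^2/2}=O(1/L)$.

Put $K=L^{112}$ and $\lambda_0=\max\{1/k,n^{-2}\}$. Take $n$ so large that $K^2<n$. Define three intervals of $t=\log\lambda$:
$$\mathcal I_1:\ K\le\lambda\le\frac nK,\qquad \mathcal I_2:\ K\lambda_0\le\lambda\le\frac1{Kn},\qquad \mathcal I_3:\ K\max\Big\{\frac1k,\frac1n\Big\}\le\lambda\le\frac1K .$$
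The last two may be empty. On all three, $m\ge K$. Also
$$|\mathcal I_1|=L-2\log K,\qquad |\mathcal I_2|=(\ell_{n,d}-2\log K)_+,\qquad |\mathcal I_3|\le L.$$

**Step 2: the remaining values of $\lambda$.** Any other $\lambda\in[\lambda_0,n]$ is within a factor $K$ of one of $\lambda_0$, $1/n$, $1$ and $n$. These values are covered by $O(\log L)$ windows with $m(t_0)\ge1$. By Lemma 4, the supremum of $|Z|$ over them is $O_P((\log L)^{1/3})=o_P(u)$.

On a window with $\lambda\le n^{-2}$, bound $|\rho_n-\mu|$ by the value of $\rho_n+\mu$ at the right endpoint. On a window with $\lambda\ge n$, bound it by the value of $(1-\rho_n)+(1-\mu)$ at the left endpoint. In both cases (14) gives
$$\mathbf E\sup|Z|\le C\omega_1/\sigma\le C\sqrt m .$$
On these two ranges $m\le1$, and $m$ decreases geometrically from one window to the next. So the supremum of $|Z|$ over both ranges is $O_P(1)$.

**Step 3: covariances.** By (2), $\mathbf EZ(t)Z(t')$ is the inner product of $\Theta_t$ and $\Theta_{t'}$ in $L^2\oplus L^2$, where
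$$\Theta_t=\Big(\frac{\varphi}{\sigma\sqrt n},\ \frac{\chi}{\sigma\sqrt{2n(n-1)}}\Big).$$
These vectors have bounded norm. Errors in vectors below are measured in this norm.

*On $\mathcal I_1$.* Here $\sigma^2=(\nu/n)(1+O(1/n))$, and the second component of $\Theta_t$ is $O(n^{-1/2})$. By (13),
$$\Theta_t=\big(-\sqrt{3\lambda}\,(1-\lambda V)_+,\ 0\big)+O(K^{-1/2}).$$
For $\lambda\le\lambda'$, the estimate preceding (13) gives
$$\mathbf E(1-\lambda V)_+(1-\lambda'V)_+=(1+O(1/K))\Big(\frac1{2\lambda'}-\frac\lambda{6\lambda'^2}\Big).$$
So the covariance is $R_1(t-t')+O(K^{-1/2})$, where
$$R_1(t)=\tfrac32e^{-|t|/2}-\tfrac12e^{-3|t|/2}=1-\tfrac38t^2+o(t^2).$$
This is the covariance of $\sqrt3\,e^{-3t/2}\int_0^{e^t}B(s)\,ds$, with $B$ a standard Brownian motion.

*On $\mathcal I_2$.* We first bound the probability $\eta$ that both arcs between $X_1$ and $X_2$ are present. For $i\ne j$, symmetry gives
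$$P(v(X)=i,\ W_j(X)\le w)\le w/d.$$
Treat separately the event $v(X_1)=v(X_2)$ and the event $\max\{V(X_1),V(X_2)\}>\lambda^{-1/4}$. By (1),
$$\eta\le\frac1k+2e^{-\lambda^{-1/4}}+kd\Big(\frac{\lambda^{3/4}}d\Big)^2\le\frac1k+C\lambda^{3/2}\le CK^{-1/2}\lambda .$$

Next, $\mu=\lambda\mathbf EV+O(\lambda^2)$ with $\mathbf EV\in[1/2,1]$, and $\nu/n\le C\lambda/(Kn^2)$. Hence
$$\sigma^2=n^{-2}\lambda\,\mathbf EV\,(1+O(1/K)),$$
and the first component of $\Theta_t$ is $O(K^{-1/2})$.

Let $E_t=\{h_t(X_1,X_2)\ge1\}$. Then $\|\chi-h\|_2\le C\lambda$ and $\|h-\mathbf I(E_t)\|_2=\sqrt\eta$. Therefore
$$\Theta_t=\big(0,\ \mathbf I(E_t)/\sqrt{2\lambda\mathbf EV}\big)+O(K^{-1/4}).$$
The events $E_t$ increase with $t$, and
$$P(E_t)=2\mu-\eta=2\lambda\,\mathbf EV\,(1+O(K^{-1/2})).$$
So the covariance on $\mathcal I_2$ is $R_2(t-t')+O(K^{-1/4})$, where $R_2(t)=e^{-|t|/2}$.

The leading terms on $\mathcal I_1$ and $\mathcal I_2$ lie in different components. Covariances between the two intervals are therefore $O(K^{-1/4})$.

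*On $\mathcal I_3$.* Here $n\lambda\ge K$. So $\sigma^2=(\nu/n)(1+O(1/K))$, and the second component of $\Theta_t$ is $O(K^{-1/2})$. We have $|a-\lambda V|\le\lambda^2V^2$, and $r^d=k\lambda\ge K$. With (12), these give
$$\|\varphi-\lambda(V-\mathbf EV)\|_2\le C\lambda K^{-1/2}.$$
Since $V$ has density at most one, $\mathbf{Var}\,V\ge1/12$. Hence all covariances on $\mathcal I_3$ equal $1+O(K^{-1/2})$.

**Step 4: conclusion.** We apply Lemma 5 twice, with $m_0=K$ and $\Delta=CK^{-1/4}$. Each time the coupling error is at most $CLK^{-1/56}=C/L$.

On $\mathcal I_3$, take $\Xi$ constant in $t$ and standard normal. This shows that $\sup_{\mathcal I_3}|Z|=O_P(1)$.

On $\mathcal I_1\cup\mathcal I_2$, let $\Xi$ consist of two independent stationary processes, with covariance $R_1$ on $\mathcal I_1$ and $R_2$ on $\mathcal I_2$. With probability tending to one,
$$\sup_{\mathcal I_1\cup\mathcal I_2}|Z-\Xi|\le L^{-1/2}.$$
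Changing $u$ by $\pm L^{-1/2}$ does not change $\tau_1$ or $\tau_2$. Shortening the intervals by $2\log K$ does not change them either, because $u\,e^{-u^2/2}\log K\to0$.

Apply the Gaussian result with $(\alpha,c)=(2,3/8)$ on $\mathcal I_1$ and with $(\alpha,c)=(1,1/2)$ on $\mathcal I_2$. The coefficients of $Te^{-u^2/2}$ are $\sqrt3/(4\pi)$ and $u/(2\sqrt{2\pi})$, respectively. By independence,
$$P(\sup\Xi\le u\pm L^{-1/2})\to e^{-\tau_1-\tau_2},\qquad P(\sup|\Xi|\le u\pm L^{-1/2})\to e^{-2(\tau_1+\tau_2)}.$$
Together with Step 2 and the bound on $\mathcal I_3$, this proves the statements for $Z$ and $|Z|$. The statement for $-Z$ follows because $-\Xi$ and $\Xi$ have the same law. ∎
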